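# Reception Capacity at Equilibrium: Sharp Bounds, Graph Classes and SINR

Claude

*Autonomous unpublished manuscript*

## Abstract

The *reception capacity* of a wireless network is the largest number of nodes that can receive a message in one round. Dinitz and Ephraim studied a game in which a transmitter earns $c$ for each neighbor it reaches and pays $d$ for each neighbor it misses. They showed that equilibria lose a factor of $\Theta(\sqrt n)$ in the worst case.

We strengthen this result for all fixed $c,d>0$, in networks without isolated nodes. For every $\epsilon\ge0$, we determine up to an additive constant the fewest expected receptions that an $\epsilon$-coarse correlated equilibrium of an $n$-node graph can have. In particular, for $c=d$ the worst-case price of anarchy is $\frac32\sqrt n+O(1)$. Over graphs with at least $m\ge n/2$ edges, the worst-case loss of the *best* such equilibrium is $\Theta(1+n/\sqrt{m+\epsilon n})$.

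We also address their open questions about equilibria. The price of anarchy is constant on unit-disk graphs. It is bounded on a subgraph-closed class exactly when the class has bounded average degree. Finally, we define the game in the planar SINR model with uniform power, path-loss exponent $\alpha>2$ and threshold $\beta\ge1$. There the price of anarchy drops from $\Theta(n)$ to $O(1)$ when $c/d$ is of order $\beta^{2/(\alpha-2)}$. We locate this transition up to a factor depending only on $\alpha$.

## 1 Introduction

One radio transmission can be heard by many nodes, so it is natural to measure a wireless network by how many nodes can hear something at once. Dinitz and Ephraim [5] called this the reception capacity, and asked how much of it is used when each node decides selfishly whether to transmit. Write $\mathsf{OPT}$ for the capacity and $R$ for the expected number of receptions. Their main result has two halves:

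- In every graph, every $\epsilon$-coarse correlated equilibrium ($\epsilon$-CCE) has $R\ge \mathsf{OPT}\cdot\Omega(1/\sqrt n-\epsilon)$.
- In some graphs, every $\epsilon$-CCE has $R\le\mathsf{OPT}\cdot O((1+\epsilon)/\sqrt n)$.

These bounds have the same order at $\epsilon=0$, but they separate as $\epsilon$ grows. They also do not say which networks suffer the loss. The bad example is a clique with many leaves attached to each vertex, which cannot be formed by identical radios in the plane. Dinitz and Ephraim therefore asked whether equilibria are better in restricted classes such as unit-disk graphs, and what happens in the SINR model.

In this paper we sharpen both halves of their result and take up both questions. In the graph model, a large loss requires a subgraph much denser than the network as a whole, and also a node with many pairwise nonadjacent neighbors. The second feature is impossible in a unit-disk graph. In the SINR model, by contrast, one distant transmitter can silence an entire dense region unless successes are rewarded enough.

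### 1.1 Modeling

A network is a graph $G=(V,E)$ with $n$ vertices and $m$ edges. **Throughout, networks have no isolated vertices.** In a profile $s\in\{0,1\}^V$, node $i$ broadcasts if $s_i=1$ and is silent otherwise. A node receives a message if it is silent and exactly one of its neighbors broadcasts. Let $r_i(s)$ be the number of nodes that receive the message of $i$, and let $\mathsf{OPT}=\max_s\sum_i r_i(s)$.

**Definition 1** ([5]). For constants $c,d>0$, the *reception capacity game* has utilities
$$u_i(s)=s_i\big(c\,r_i(s)-d\,(\deg(i)-r_i(s))\big).$$
A distribution on profiles is an *$\epsilon$-CCE* if $\mathbb E[u_i(s)]\ge\mathbb E[u_i(s_{-i},x)]-\epsilon$ for all $i\in V$ and $x\in\{0,1\}$. Its value is $R=\mathbb E\sum_i r_i(s)$.

A CCE is a $0$-CCE, and every Nash equilibrium is one. The *price of anarchy* of a network is $\mathsf{OPT}/R$ for its worst CCE. The *$\epsilon$-price of stability* is $\mathsf{OPT}/R$ for its best $\epsilon$-CCE.

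No SINR version of the game is specified in [5]. We use the direct one, with uniform power, positive ambient noise, and distances scaled so that the transmission range is $1$.

**Definition 2.** In the *SINR game* with parameters $\alpha>2$ and $\beta\ge1$, the nodes are distinct points in the plane. Two nodes are neighbors if their distance $|ij|$ is at most $1$. A silent node $j$ receives the message of a broadcaster $i$ if
$$|ij|^{-\alpha}\ \ge\ 1+\beta\sum_{k\ne i:\ s_k=1}|kj|^{-\alpha}.$$
All other definitions are unchanged.

Since $\beta\ge1$, a node can receive only from its unique nearest broadcaster.

## 2 Our Results

### 2.1 Reception Capacity at the Worst and Best Equilibria

Define
$$\theta=\frac c{c+d},\qquad 
\gamma=\begin{cases}2\theta&\text{if }c\le d,\\ \sqrt{c/d}&\text{if }c\ge d,\end{cases}\qquad 
\Phi(x)=\max\Big\{0,\ \frac{2dx-\epsilon n}{c+2d}\Big\}.$$

Our main theorem replaces the first bound of [5] by a formula. Its error terms are uniform in $\epsilon$.

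**Theorem 1.** *Fix $c,d>0$ and let $\epsilon\ge0$.*

*(a) In every graph, every $\epsilon$-CCE satisfies*
$$R\ \ge\ \Phi\big(\max\{\gamma\sqrt n,\ \theta\sqrt{2m}\}\big)-O(1).$$

*(b) For every large $n$, some connected $n$-vertex graph with $\mathsf{OPT}=n-O(\sqrt n)$ has an $\epsilon$-CCE with $R\le\Phi(\gamma\sqrt n)+O(1)$. For $\epsilon=0$ it can be taken to be a mixed Nash equilibrium.*

*(c) If $m/n\to\infty$ and $m/n^2\to0$, some connected graph with $n$ vertices, at least $m$ edges and $\mathsf{OPT}=n-o(n)$ has an $\epsilon$-CCE with $R\le\Phi(\theta\sqrt{2m})+o(\sqrt m)$.*

Thus the worst-case price of anarchy is
$$\frac{c+2d}{2d\gamma}\sqrt n+O(1),$$
for Nash equilibria and CCE alike. Moreover, the number of receptions guaranteed at a CCE improves from $\Omega(\sqrt n)$ to $\Omega(\sqrt m)$.

The second bound of [5] says that the $\epsilon$-price of stability can be $\Omega(\sqrt n/(1+\epsilon))$. We determine its order for all $\epsilon$.

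**Theorem 2.** *Fix $c,d>0$, and let $\epsilon\ge0$ and $n/2\le m\le\binom n2$. The largest $\epsilon$-price of stability among graphs with $n$ vertices and at least $m$ edges is*
$$\Theta\Big(1+\frac n{\sqrt{m+\epsilon n}}\Big).$$

For example, at $\epsilon=\sqrt n$ the earlier bound shows only a constant loss, whereas the worst-case loss is $\Theta(n^{1/4})$.

### 2.2 Restricted Graph Classes and the SINR Model

Let $\operatorname{mad}(G)$ be the largest average degree of a subgraph of $G$. Let $\tau(G)$ be the largest size of an independent set contained in the neighborhood of a vertex.

**Theorem 3.** *Fix $c,d>0$.*

*(a) Every $\epsilon$-CCE satisfies*
$$R\ \ge\ \Omega\Big(\max\Big\{\frac m{\operatorname{mad}(G)},\ \frac n{\tau(G)}\Big\}\Big)-O(\epsilon n).$$
*In particular, the price of anarchy is $O(1)$ on unit-disk graphs, planar graphs and regular graphs.*

*(b) On a class closed under taking subgraphs, the price of anarchy is bounded if and only if the average degree is bounded.*

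**Theorem 4.** *For every $\alpha>2$ there are constants $C_\alpha^-,C_\alpha^+>0$ such that the following hold in the SINR game, for all fixed $\beta\ge1$ and $c,d>0$.*

*(a) If $c/d\ge C_\alpha^+\beta^{2/(\alpha-2)}$, then every $\epsilon$-CCE of every instance has $R\ge\Omega(\mathsf{OPT})-O(\epsilon n)$.*

*(b) If $c/d\le\max\{2,\ C_\alpha^-\beta^{2/(\alpha-2)}\}$, then the worst-case price of anarchy is $\Theta(n)$, and pure Nash equilibria attain this order.*

### 2.3 Related Work

**Capacity in wireless networks.** The closest work is [5], and we know of no later improvement of its equilibrium bounds. We take from it the equilibrium inequalities in Lemma 5, the idea of charging broadcasts and collisions to receptions, and the clique with leaves. The bad instance for Theorem 2 is analyzed as in [5], with the clique size now depending on $m$ and $\epsilon$. We do not consider the approximability of $\mathsf{OPT}$, the other subject of that paper.

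The analogous unicast game is due to Andrews and Dinitz [1] and was developed by Dinitz [4]. Ásgeirsson and Mitra [2] proved a constant bound for it in the SINR model with uniform power. Lemma 14 adapts their argument to transmitters with few neighbors. Bounding distant interference region by region is standard in work on local broadcast, e.g. [6].

**Local majorities.** At a CCE, a fixed fraction of every neighborhood is, on average, broadcasting or hearing a signal. Linial, Peleg, Rabinovich and Saks [7] studied what such bounds on local averages imply globally; see also Bermond and Peleg [3]. Square-root bounds and dense-core examples are familiar in that area. Lemmas 7 and 8 are inequalities of this type, with sharp leading constants and with slack for broadcasts and regret.

### 2.4 Notation

We write $N(i)$ for the open neighborhood of $i$ and $\Delta$ for the maximum degree. Set
$$\lambda=1-\theta=\frac d{c+d},\qquad \eta=\frac{\epsilon}{c+d},$$
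so that $u_i(s)=(c+d)\,s_i\,(r_i(s)-\lambda\deg(i))$. Hidden constants depend only on $c,d$, and also on $\alpha,\beta$ in the SINR game.

## 3 The Reception Capacity Game

### 3.1 Notation

Fix a distribution on profiles. Let $R_i=\mathbb E[r_i(s)]$, and let $b_i$ be the probability that $i$ broadcasts. Let $h_i$ be the probability that $i$ is silent and at least one of its neighbors broadcasts. A node is *idle* if neither event occurs, so $y_i=b_i+h_i$ is the probability that $i$ is not idle. Finally, put
$$H=\sum_i h_i,\qquad T=\sum_i b_i\deg(i),\qquad Z=\frac{(c+2d)R+\epsilon n}{2d}=\frac12\Big(R+\frac{R+\eta n}\lambda\Big).$$

### 3.2 Lower Bound on Successful Receptions

We prove Theorem 1(a) by showing that $H\le Z$ and that $H$ must be large. The first step is to restate the equilibrium conditions.

**Lemma 5.** *A distribution is an $\epsilon$-CCE if and only if, for every $i$,*
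$$R_i\ \ge\ \lambda b_i\deg(i)-\eta \tag{1}$$
*and*
$$\sum_{j\in N(i)}y_j\ \ge\ (\theta+\lambda b_i)\deg(i)-\eta. \tag{2}$$

*Proof.* Inequality (1) says that always staying silent gains at most $\epsilon$.

For the other deviation, note that if $s_i=0$, switching to broadcasting reaches exactly the idle neighbors of $i$. If $s_i=1$, then $i$ has no idle neighbors. So the expected gain from always broadcasting, divided by $c+d$, is
$$\sum_{j\in N(i)}(1-y_j)-\lambda(1-b_i)\deg(i).$$
This is at most $\eta$ exactly when (2) holds. ∎

For the rest of this subsection, fix an $\epsilon$-CCE and let $\sigma_i=\eta+\sum_{j\in N(i)}b_j$. Then (2) gives
$$\sum_{j\in N(i)}h_j\ \ge\ \theta\deg(i)-\sigma_i. \tag{3}$$

**Lemma 6.** *We have $H\le Z$, $\ \sum_i y_i\le3Z$ and $\sum_i\sigma_i\le4Z$.*

*Proof.* Summing (1) gives $T\le(R+\eta n)/\lambda\le2Z$. The quantity $T$ is the expected number of ordered pairs consisting of a broadcaster and one of its neighbors. A reception accounts for one such pair, and a collision at a silent node for at least two. Hence $T\ge R+2(H-R)$, and so $H\le(R+T)/2\le Z$.

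Since all degrees are positive, $\sum_i y_i\le H+T\le3Z$. Finally, $\eta n\le 2Z$ gives $\sum_i\sigma_i=\eta n+T\le4Z$. ∎

Applying (3) twice yields a bound in terms of edges.

**Lemma 7.** *We have $\theta^2m\le\sum_{\{i,j\}\in E}h_ih_j+4Z$. Consequently $2\theta^2m\le Z^2+8Z$.*

*Proof.* Summing (3) gives
$$2\theta m\le\sum_j h_j\deg(j)+4Z.$$
Summing (3) with weights $h_i\le1$ gives
$$\theta\sum_i h_i\deg(i)\le2\sum_{\{i,j\}\in E}h_ih_j+4Z.$$
Multiplying the first inequality by $\theta$ and substituting the second proves the first claim. The second follows from $2\sum_{\{i,j\}\in E}h_ih_j\le H^2\le Z^2$. ∎

To get the sharp constant in terms of vertices, we truncate the weights at $\theta$.

**Lemma 8.** *We have $\gamma^2n\le Z^2+9\gamma^2Z/\theta$.*

*Proof.* Let $x_i=\min\{h_i,\theta\}$ and $P=\sum_i x_i$. By (3), for every $i$,
$$\sum_{j\in N(i)}(\theta-x_j)\le\sum_{j\in N(i)}(h_j-x_j)+\sigma_i\le H-P+\sigma_i.$$
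We also have $\sum_{i\in N(j)}x_i\ge\theta-\sigma_j$ for every $j$. This is immediate if some neighbor of $j$ has $h_i\ge\theta$. Otherwise $x=h$ on $N(j)$, and it follows from (3) and $\deg(j)\ge1$.

Since $0\le x_j\le\theta$, these two facts give
$$
\begin{aligned}
\theta^2n-\theta P-\theta\sum_j\sigma_j
&\le\sum_j(\theta-x_j)(\theta-\sigma_j)\\
&\le\sum_j(\theta-x_j)\sum_{i\in N(j)}x_i\\
&=\sum_i x_i\sum_{j\in N(i)}(\theta-x_j)\\
&\le P(H-P)+\theta\sum_i\sigma_i .
\end{aligned}
$$
By Lemma 6 and $P\le H$, we get $\theta^2n\le P(H-P)+9\theta Z$.

We always have $P(H-P)\le H^2/4$. Also $x_i\ge\theta h_i$, so $P\ge\theta H$. When $\theta\ge1/2$, this gives the stronger bound $P(H-P)\le\theta\lambda H^2$. In both cases $P(H-P)\le\theta^2H^2/\gamma^2$, and $H\le Z$ completes the proof. ∎

*Proof of Theorem 1(a).* Completing the square in Lemmas 7 and 8 gives
$$Z\ge\theta\sqrt{2m}-4\qquad\text{and}\qquad Z\ge\gamma\sqrt n-\frac{9\gamma^2}{2\theta}.$$
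The claim follows because $R=(2dZ-\epsilon n)/(c+2d)$ and $R\ge0$. ∎

The best equilibrium can do more, by spending its allowed regret on an optimal profile.

**Lemma 9.** *Every graph has an $\epsilon$-CCE with $R\ge\mathsf{OPT}\cdot\Omega(\min\{1,\sqrt{m+\epsilon n}/n\})$.*

*Proof.* Take a mixed Nash equilibrium and apply the preceding lemmas with $\epsilon=0$, so that $Z=O(R)$. Lemma 7 gives $R=\Omega(\sqrt m)$. Inequality (2) at a vertex of maximum degree gives $\theta\Delta\le\sum_j y_j\le3Z$. Since $\mathsf{OPT}\le n$, this equilibrium has value at least $\mathsf{OPT}\cdot\Omega((\sqrt m+\Delta)/n)$.

Now play an optimal profile with probability $\mu=\min\{1,\eta/\Delta\}$, and play the Nash equilibrium otherwise. On any profile a deviation gains at most $(c+d)\Delta$. So this mixture is an $\epsilon$-CCE, and its value is at least $\mu\,\mathsf{OPT}$. Because $\max\{\Delta/n,\eta/\Delta\}\ge\sqrt{\eta/n}$, the better of the two distributions has the required value. ∎

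### 3.3 Upper Bound on Successful Receptions

For $2\le q\le n/2$, let $G(n,q)$ consist of a clique $K$ on $q$ vertices and $n-q$ leaves, divided among the clique vertices as evenly as possible. The number $\ell_v$ of leaves at $v\in K$ satisfies $n/q-2<\ell_v<n/q$. Letting all of $K$ broadcast shows that $\mathsf{OPT}\ge n-q$.

In the bad equilibrium, the leaves keep the clique occupied while causing as many collisions as they can afford.

**Lemma 10.** *Suppose that $2\le q\le n/4$ and*
$$\theta+\max\Big\{\frac{\theta n}{(q-1)^2},\ \frac{4q}n\Big\}\le z\le1.$$
*Then $G(n,q)$ has an $\epsilon$-CCE with $R\le\Phi(qz)+4q^2/n$.*

*Proof.* Note that $\ell_v\ge n/(2q)\ge2$. Let
$$\pi_v=\max\Big\{0,\ \frac{2dz-\epsilon\ell_v}{c+2d}\Big\}\le z.$$
The clique is always silent. At each $v\in K$, one uniformly random leaf broadcasts with probability $\pi_v$, a uniformly random pair of leaves broadcasts with probability $z-\pi_v$, and otherwise no leaf does. Thus $y_v=z$.

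We check Lemma 5. A leaf at $v$ has expected utility $(c\pi_v-2d(z-\pi_v))/\ell_v\ge-\epsilon$, which is (1). It broadcasts with probability at most $2/\ell_v\le4q/n\le z-\theta$, which gives (2). For $v\in K$, condition (1) is trivial, and (2) holds because
$$(q-1)z\ge\theta(q-1)+\frac{\theta n}{q-1}\ge\theta\deg(v).$$

The value of this equilibrium is
$$R=\sum_v\pi_v\le\max\Big\{0,\ \frac{2dqz-\epsilon(n-2q)}{c+2d}\Big\}.$$
If the right side is zero we are done. Otherwise $\epsilon\le4dq/n$, and the right side exceeds $\Phi(qz)$ by at most $2\epsilon q/(c+2d)\le4q^2/n$. ∎

*Proof of Theorem 1(b) and (c).* We use the fact that $\Phi$ is $1$-Lipschitz.

For (c), take $q=\lceil\sqrt{2m}\rceil+1$, so that the clique has at least $m$ edges and $q=o(n)$. Lemma 10 applies with some $z=\theta+o(1)$, and $q^2/n=o(\sqrt m)$.

For (b), take
$$z=\min\{1,2\theta\},\qquad q_0=\sqrt{\frac{\theta n}{z-\theta}},\qquad q=\Big\lceil q_0+\frac3{z-\theta}\Big\rceil.$$
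Then $zq_0=\gamma\sqrt n$. For large $n$, Lemma 10 applies and gives $R\le\Phi(\gamma\sqrt n)+O(1)$.

It remains to construct a Nash equilibrium when $\epsilon=0$. Keep the same $z$ and $q$. Let $w=1-\lambda^2=\theta(1+\lambda)$, so that $\theta\le w<z$, and choose $\phi\in[0,1)$ with $1-\phi+\phi w=z$.

Start from $G(n-4,q)$ and choose $K_0\subseteq K$ of size $\lfloor\phi q\rfloor+1$. Divide the other $q'$ clique vertices into $K_1,K_2,K_{12}$, with $|K_1|=|K_2|=\lceil dq'/(c+2d)\rceil$. Add four vertices:

- Vertices $a_1$ and $a_2$ always broadcast. They are adjacent to $K_1\cup K_{12}$ and $K_2\cup K_{12}$, respectively.
- Vertices $a_3$ and $a_4$ broadcast independently with probability $\theta$. Both are adjacent to $K_0$.

All other nodes are silent. Each of $a_1,a_2$ earns $c|K_1|-d|K_{12}|\ge0$. Each of $a_3,a_4$ is indifferent, since $c\lambda-d\theta=0$. Every leaf satisfies (2), because its neighbor $v$ has $y_v\ge w\ge\theta$.

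For the clique vertices, observe that
$$\sum_{v\in K}h_v=q'+w|K_0|\in[zq-1,\ zq].$$
Our choice of $q$ gives $(z-\theta)q\ge\theta n/q+3$. So for $v\in K$,
$$\sum_{j\in N(v)}y_j\ge zq-2\ge\theta(q+1+n/q)\ge\theta\deg(v).$$
This product distribution is therefore a Nash equilibrium. Since $2\theta\lambda/w=2d/(c+2d)$, its value is
$$2|K_1|+2\theta\lambda|K_0|=\frac{2d}{c+2d}\big(q'+w|K_0|\big)+O(1)=\Phi(\gamma\sqrt n)+O(1).\qquad∎$$

*Proof of Theorem 2.* Lemma 9 gives the upper bound on the price of stability.

For the lower bound, let $q=\lceil C\sqrt{m+\epsilon n}\rceil$. Since $m\ge n/2$, we can choose the constant $C$ so that $\binom q2\ge m$ and $cn/q\le d(q-1)/2$. If $q>n/2$, the claimed bound is constant and the complete graph suffices. Otherwise consider any $\epsilon$-CCE of $G(n,q)$, and let $X$ be the number of broadcasters in $K$.

If $X=1$, the total utility of $K$ is at most $c(q+n/q)$. If $X\ge2$, each broadcaster in $K$ misses all other clique vertices, so it earns at most $cn/q-d(q-1)\le-d(q-1)/2$. Every player has expected utility at least $-\epsilon$, and hence
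$$\frac{d(q-1)}2\,\mathbb E[X\mathbf 1_{X\ge2}]\le c(q+n/q)+\epsilon q.$$
It follows that $\mathbb E[X]=O(1+\epsilon)$, and
$$R\le q+\frac nq\,\mathbb E[X]=O\big(\sqrt{m+\epsilon n}\big).$$
Since $\mathsf{OPT}\ge n/2$, the theorem follows. ∎

## 4 Restricted Graph Classes

*Proof of Theorem 3(a).* Form a random set by including each vertex $i$ independently with probability $h_i$. The number of edges it spans is at most $\operatorname{mad}(G)/2$ times its size. Taking expectations gives $\sum_{\{i,j\}\in E}h_ih_j\le\operatorname{mad}(G)H/2$. Lemmas 6 and 7 now give
$$\theta^2m\le(\operatorname{mad}(G)/2+4)\,Z.$$

Next let $I$ be a maximal independent set. It dominates $V\setminus I$ and all degrees are positive, so $\sum_{i\in I}\deg(i)\ge\max\{|I|,n-|I|\}\ge n/2$. Every vertex has at most $\tau(G)$ neighbors in $I$. Summing (2) over $I$ gives
$$\theta n/2\le\tau(G)\sum_jy_j+\eta n\le(3\tau(G)+2)\,Z.$$

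Both bounds follow because $Z=O(R+\epsilon n)$. Planar and regular graphs have $m/\operatorname{mad}(G)=\Omega(n)$. Unit-disk graphs have $\tau\le5$: among any six neighbors of a point, two subtend an angle of at most $60^\circ$ and are therefore adjacent. ∎

So the price of anarchy is $O(\min\{\operatorname{mad}(G),\tau(G)\})$. The linear dependence is necessary in both parameters. Indeed, the graph used for Theorem 2 with $m=n$ and $\epsilon=0$ has maximum degree $O(\sqrt n)$, and all its CCE lose a factor of $\Omega(\sqrt n)$.

Part (a) proves one direction of Theorem 3(b). The next lemma proves the other.

**Lemma 11.** *For every sufficiently large integer $t$, a graph of average degree at least $8t^2$ has a subgraph without isolated vertices in which some pure Nash equilibrium has $\mathsf{OPT}/R=\Omega(t)$.*

*Proof.* Take a bipartite subgraph with at least half the edges, and then a subgraph of it with minimum degree at least $2t^2$. Call its sides $U$ and $W$, with $|U|\ge|W|$. Delete edges until every vertex of $U$ has degree exactly $2t^2$.

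Put each vertex of $W$ into a set $K$ independently with probability $1/t$. Let $U'$ consist of the vertices of $U$ with between $t$ and $3t$ neighbors in $K$. By Chebyshev's inequality, a vertex of $U$ lies outside $U'$ with probability at most $2/t$. By Markov's inequality, we can therefore fix $K$ with
$$|U'|\ge|U|/2\qquad\text{and}\qquad |K|\le2|U|/t\le4|U'|/t.$$
Discard $U\setminus U'$. At each vertex of $U'$, retain exactly $t$ edges to $K$ and one edge to $W\setminus K$.

Each vertex of $U'$ now chooses independently and uniformly among $t+1$ options. Either it keeps all its edges and is called *inner*, or it keeps just one of its $t$ edges to $K$ and is called a *leaf*. For $v\in K$, let $X_v$ and $L_v$ count its inner and leaf neighbors. These have the same mean $\mu_v$, where $\sum_v\mu_v=t|U'|/(t+1)\ge|U'|/2$. Their difference has variance $2\mu_v$, so
$$\mathbb E\min\{X_v,L_v\}=\mu_v-\tfrac12\mathbb E|X_v-L_v|\ge\mu_v-\sqrt{\mu_v/2}\ge\frac{\mu_v}2-\frac14.$$

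Let $\ell_v=\lfloor\lambda\min\{X_v,L_v\}\rfloor$, and let $J$ be the number of inner vertices. For large $t$,
$$\mathbb E\sum_v\ell_v\ge\frac{\lambda|U'|}4-2|K|=\Omega(|U'|),\qquad \mathbb E[J+|K|]\le\frac{5|U'|}t.$$
Fix an outcome with $\sum_v\ell_v\ge\Omega(t)(J+|K|)$. Keep exactly $\ell_v$ leaves at each $v\in K$. Delete the vertices of $K$ with $\ell_v=0$, and then delete all isolated vertices. The resulting graph has $\mathsf{OPT}\ge\sum_v\ell_v$.

Let the surviving vertices of $W\setminus K$ broadcast, together with one leaf at each surviving $v\in K$. Every broadcaster reaches all its neighbors. Inner vertices and silent leaves have no idle neighbors. A vertex $v\in K$ would earn at most $c\ell_v-dX_v\le0$ by broadcasting. So this is a pure Nash equilibrium, and it has $R\le J+|K|$. ∎

## 5 The SINR Game

### 5.1 Notation

Fix an $\epsilon$-CCE of the SINR game, and define $b_i$ and $R_i$ as before. Inequality (1) still holds. Let $g_i=\mathbb E[r_i(s_{-i},1)]$. The deviation to always broadcasting gives
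$$R_i+\eta\ \ge\ g_i-\lambda\deg(i). \tag{4}$$

Tile the plane with half-open squares of side $1/2$, called *cells*. Let $n_Q$ be the number of nodes in a cell $Q$. The *block* of $Q$ is the $5\times5$ array of cells centered at $Q$. It contains every neighbor of every node of $Q$.

Let $Q^+$ be the set of nodes within distance $1/4$ of the square $Q$. Since $1/\sqrt2+1/4<1$, a node $i\in Q^+$ is adjacent to all nodes of $Q$ other than itself. In particular, $\deg(i)\ge\max\{1,n_Q-1\}\ge n_Q/2$.

### 5.2 Lower Bound on Successful Receptions

To prove Theorem 4(a), we show that $\mathsf{OPT}=O(R+\eta n)$. This is trivial if $\eta>1$, so assume $\eta\le1$. We first bound the density of broadcasters. The constants $C_1$ and $C_2$ below depend only on $\alpha$.

**Lemma 12.** *Every cell $Q$ satisfies $\sum_{i\in Q}b_i\le C_1/\lambda$.*

*Proof.* We claim that $\sum_{i\in Q}r_i(s)/\deg(i)\le8^\alpha+1$ for every profile $s$. This is clear if $Q$ has at most $8^\alpha+1$ broadcasters.

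Otherwise, suppose $j$ receives from $i\in Q$. The other broadcasters in $Q$ are within distance $2$ of $j$, so $|ij|^{-\alpha}\ge8^\alpha2^{-\alpha}$. Hence $|ij|\le1/4$ and $j\in Q^+$. Every node receiving from $Q$ is thus a neighbor of every broadcaster in $Q$, so the sum is at most $1$. This proves the claim.

Dividing (1) by $\deg(i)$ and summing over $Q$ now gives $\lambda\sum_{i\in Q}b_i\le8^\alpha+1+2\eta\le 8^\alpha+3$. ∎

The interference at any point of $Q$ from nodes outside $Q^+$ is at most
$$I_Q(s)=\sum_{k\notin Q^+}s_k\operatorname{dist}(k,Q)^{-\alpha}.$$
All distances in this sum exceed $1/4$, and the $r$th ring of cells around $Q$ has $8r$ cells. Since $\alpha>2$, Lemma 12 gives $\mathbb E[I_Q]\le C_2/\lambda$. Set
$$\rho=(1+4\beta C_2/\lambda)^{-1/\alpha},\qquad D=\frac1{2\lambda}.$$
Then
$$\rho^2/\lambda\ \ge\ \lambda^{-(\alpha-2)/\alpha}\big((1+4C_2)\beta\big)^{-2/\alpha}.$$
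Since $1/\lambda>c/d$, we can choose $C_\alpha^+$ so that the hypothesis of Theorem 4(a) implies
$$\rho^2\ge11000\lambda. \tag{5}$$

We treat transmitters of degree above and below $D$ separately.

**Lemma 13.** *If (5) holds, then $O(R+\eta n)$ nodes have a neighbor of degree greater than $D$.*

*Proof.* Call a cell *full* if $n_Q>D/25$. A node of degree greater than $D$ has a full cell in its block. So every node to be counted lies in the $9\times9$ array around some full cell. Each non-full cell has fewer nodes than each full cell, so the count is at most $81\sum_{Q\text{ full}}n_Q$.

Call a full cell *dominant* if no cell in its block has more than $50n_Q$ nodes. From a full cell that is not dominant, move to a cell in its block with more than $50$ times as many nodes, and repeat until a dominant cell is reached. At most $25^r$ cells reach a given dominant cell $Q$ in $r$ steps, and each has at most $50^{-r}n_Q$ nodes. Hence
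$$\sum_{Q\text{ full}}n_Q\le2\sum_{Q\text{ dominant}}n_Q.$$
Each node lies in at most nine sets $Q^+$. It therefore suffices to prove that every dominant cell satisfies
$$\sum_{i\in Q^+}(R_i+\eta)\ge\lambda n_Q/8. \tag{6}$$

If $\sum_{i\in Q^+}b_i\ge1/4$, then (6) follows from (1) and $\deg(i)\ge n_Q/2$.

Otherwise, Markov's inequality shows that with probability at least $1/2$, all of $Q^+$ is silent and $I_Q\le4C_2/\lambda$. On this event, a node of $Q$ that switches to broadcasting reaches all other nodes of $Q$ within distance $\rho$.

Divide $Q$ into $\lceil1/\rho\rceil^2\le4/\rho^2$ squares of diameter at most $\rho$, and choose a node $i$ in the most populous one. Then $g_i\ge\rho^2n_Q/8-1/2$. Fullness gives $1/2\le25\lambda n_Q$, and dominance gives $\deg(i)\le1250n_Q$. By (4) and (5),
$$R_i+\eta\ge(\rho^2/8-1275\lambda)\,n_Q\ge\lambda n_Q.$$
This proves (6). ∎

For small degrees, we follow the affectance argument of Ásgeirsson and Mitra [2, Lemmas 8, 9 and 11]. We give the proof in full because our links may have arbitrarily little margin over the noise.

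**Lemma 14.** *Let $s^*$ be any profile, and let $L=\{i:r_i(s^*)\ge1,\ \deg(i)\le D\}$. Then $|L|=O(R+\eta n)$.*

*Proof.* For each $i\in L$, fix a node $j_i$ that receives from $i$ in $s^*$. Put $a(i,i)=0$, and for $k\ne i$ put
$$a(k,i)=\min\Big\{1,\ \frac{\beta|kj_i|^{-\alpha}}{|ij_i|^{-\alpha}-1}\Big\}.$$
We interpret this as $1$ if $k=j_i$ or the denominator is zero. If $i$ broadcasts and $\sum_k s_ka(k,i)<1$, then $j_i$ receives from $i$.

Success in $s^*$ implies $\sum_{k\in L}a(k,i)\le1$ for every $i\in L$. By averaging, the set
$$L'=\Big\{k\in L:\ \sum_{i\in L}a(k,i)\le2\Big\}$$
has at least $|L|/2$ elements. We may assume it is nonempty.

We claim that $\sum_{i\in L'}a(k,i)=O(1)$ for every node $k$. Let $k'$ be a node of $L'$ nearest to $k$. If $i\in L'\setminus\{k'\}$ and $|ki|>2$, then $|kj_i|\ge|ki|/2$, and so
$$|k'j_i|\le|k'k|+|kj_i|\le|ki|+|kj_i|\le3|kj_i|.$$
Thus $a(k,i)\le3^\alpha a(k',i)$, and these terms sum to at most $2\cdot3^\alpha$. The nodes of $L$ within distance $2$ of $k$ lie in at most $81$ cells, and a cell meeting $L$ has at most $D+1$ nodes. So the remaining terms sum to at most $1+81(D+1)$. This proves the claim.

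For $i\in L'$, Markov's inequality gives $g_i\ge1-\sum_k b_ka(k,i)$. Also $\lambda\deg(i)\le1/2$. Summing (4) over $L'$ and using the claim,
$$|L'|/2\le R+\eta n+O\Big(\sum_k b_k\Big).$$
Finally, $\sum_k b_k\le(R+\eta n)/\lambda$ by (1). ∎

*Proof of Theorem 4(a).* Apply Lemma 14 to an optimal profile. Transmitters of degree at most $D$ account for at most $D|L|=O(R+\eta n)$ receptions. Lemma 13 bounds all other receptions. Hence $\mathsf{OPT}=O(R+\eta n)$. ∎

### 5.3 Upper Bound on Successful Receptions

*Proof of Theorem 4(b).* We first check that the price of anarchy is $O(n)$. In a CCE, let $p_0$ be the probability that nobody broadcasts. Since $g_i\ge p_0\deg(i)$, inequality (4) and $R\ge0$ give $R\ge p_0-\lambda$. Inequality (1) gives $R\ge\lambda(1-p_0)$. So $R+R/\lambda\ge\theta$, and $R=\Omega(1)$.

We now construct, for every large $n$, a pure equilibrium with $R=O(1)$ in an instance with $\mathsf{OPT}=n-O(1)$.

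*Case 1: $c\le2d$.* Divide $n-2$ nodes into three clusters whose sizes differ by at most one. Place the clusters within distance $\delta$ of the three corners of an equilateral triangle of side $1-2\delta$. Distances between different clusters then lie in $[1-4\delta,1]$, so $\mathsf{OPT}\ge n-3$.

Place the last two nodes $u,v$ at distance $1/2$ from each other, and at distance between $2$ and $5$ from all cluster nodes. Choose $\delta$ small enough that $(1-4\delta)^{-\alpha}<1+\beta5^{-\alpha}$.

Let only $u$ broadcast. It earns $c$, while $v$ would earn $-d$ by broadcasting. The signal of $u$ prevents all reception between different clusters. So a node in a cluster of size $k$ would reach at most $k-1$ neighbors and miss at least $2(k-1)$. This is an equilibrium with $R=1$.

*Case 2: $2<c/d\le C_\alpha^-\beta^{2/(\alpha-2)}$.* Let $M=\lfloor1/(2\lambda)\rfloor$. Since $\lambda<1/3$, we have $M\ge1/(4\lambda)$. Place $M$ pairs of nodes in a disk of diameter $1/2$, and let one node of each pair broadcast. Make the pairs tight enough that each node's nearest node is its partner, and each silent partner receives its message. Every broadcaster has nonnegative utility, because $1\ge\lambda(2M-1)$. A silent partner that began broadcasting would reach nobody.

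The other $n'=n-2M$ nodes are silent. Place them at distinct points of a $\lceil\sqrt{n'}\rceil\times\lceil\sqrt{n'}\rceil$ grid spanning a square of side $1/2$, with all distances from the grid to the pairs in $[2,4]$. Then $\mathsf{OPT}\ge n'-1$.

A grid node that began broadcasting could reach only nodes within distance
$$\rho'=4(\beta M)^{-1/\alpha}\le4(4\lambda/\beta)^{1/\alpha}.$$
It has at most $(4\pi\rho'^2+o(1))n$ such nodes among its $n'-1$ neighbors. For large $n$, it therefore cannot gain if $13\rho'^2\le\lambda$. This condition holds whenever
$$\lambda^{-(\alpha-2)/\alpha}\le\frac{\beta^{2/\alpha}}{208\cdot4^{2/\alpha}}.$$
Since $1/\lambda\le2c/d$, choosing $C_\alpha^-$ small enough ensures this. We obtain an equilibrium with $R=M=O(1)$. ∎

## 6 Open Questions

Theorem 1 gives the leading constant for the worst equilibrium, but Theorem 2 gives only the order for the best one. What is that constant, even for $c=d$ and $\epsilon=0$? Is there a characterization like Theorem 3(b) for classes closed only under induced subgraphs? In the SINR game, our bounds leave a range of $c/d$ uncovered. Can the price of anarchy there be unbounded but sublinear? And what changes when nodes may choose their transmission power?
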